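# A short proof of the Chai–Toh eigenvalue theorem for preconditioned reduced augmented systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chai and Toh on the eigenvalues of a preconditioned reduced augmented matrix in linear programming. The theorem concerns a symmetric $2\times2$ block matrix with a positive definite $(1,1)$ block and a negative definite $(2,2)$ block. The preconditioner uses positive definite approximations of the $(1,1)$ block and of the negative Schur complement, and either the first is exact or the second is formed exactly from the first. In each case, one substitution shows that the preconditioner inverts a block column of the matrix. The resulting zero block also shows that the eigenvalues are real, which the original proof leaves unargued. We need no block inversion formula, factorization or matrix inequality. Under uniform bounds on the data, we then derive the eigenvalue distribution for small barrier parameters.

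## 1 Introduction

Every step of an interior-point method for linear programming requires the solution of a linear system, and these systems tend to become ill-conditioned near an optimum. Chai and Toh [4] addressed this difficulty by passing to a reduced augmented system. They preconditioned it with an approximate block inverse of the type studied by Toh, Phoon and Chan [10]. Their analysis rests on Theorem 1 of [4], which identifies the spectrum of the preconditioned matrix for two choices of the approximate blocks.

Results of this kind belong to the theory of constraint preconditioners, surveyed by Benzi, Golub and Liesen [3]. Keller, Gould and Wathen [8] treated a zero $(2,2)$ block. Nonzero $(2,2)$ blocks were considered by Axelsson and Neytcheva [1], Dollar et al. [6], and Bai, Ng and Wang [2]. Southworth, Sivas and Rhebergen [9] reduced block LDU preconditioning with one exact pivot to a preconditioned Schur complement.

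Here we prove the full theorem of [4], under its original definiteness assumptions, directly from the definition of the preconditioner. We apply the preconditioner to the block column of the coefficient matrix that it inverts exactly, and we use the resulting zero block twice: once for the spectrum and once for its realness. The theorem was elementary to begin with, so the saving is modest in absolute terms. The block triangular form that we reach already appears in [4]. Our contribution is a shorter route to it and the one-line argument for realness.

Throughout, matrices are real, $\|\cdot\|$ is the 2-norm, and $[u;v]$ denotes $u$ stacked above $v$. The range and null space of $B$ are $\mathcal R(B)$ and $\mathcal N(B)$. For a square matrix $H$, $\mathrm{diag}(H)$ is its diagonal part. Eigenvalues are counted with algebraic multiplicity.

Section 2 fixes the setting. Section 3 reviews the existing arguments and gives the proof. Section 4 derives consequences, on which the proof does not depend, and section 5 concludes.

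## 2 Problem formulation

Let $H\in\mathbb R^{m\times m}$ and $\Psi\in\mathbb R^{n_1\times n_1}$ be symmetric positive definite, and let $B\in\mathbb R^{m\times n_1}$ be arbitrary. Set

$$
K=\begin{bmatrix}H&B\\ B^T&-\Psi\end{bmatrix},\qquad S=B^TH^{-1}B+\Psi,\qquad \mathcal S=H+B\Psi^{-1}B^T. \tag{1}
$$

Both $S$ and $\mathcal S$ are positive definite.

In [4], the constraint matrix $A=[A_1,\ A_2]$ has full row rank, and the interior-point scaling matrix $D$ has positive diagonal blocks $D_1$ and $D_2$. For a chosen positive definite diagonal matrix $E_1$,

$$
B=A_1(E_1+D_1)^{-1/2},\qquad \Psi=D_1E_1^{-1},\qquad H=BB^T+A_2D_2^{-1}A_2^T. \tag{2}
$$

These matrices satisfy our assumptions, and $\mathcal S$ is then the normal equation matrix $AD^{-1}A^T$.

Given symmetric positive definite matrices $\widehat H$ and $\widehat S$, the preconditioner $P_c$ is specified through its inverse:

$$
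P_c^{-1}=M=\begin{bmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{bmatrix}
=\begin{bmatrix}\widehat H^{-1}-\widehat H^{-1}B\widehat S^{-1}B^T\widehat H^{-1}&\widehat H^{-1}B\widehat S^{-1}\\ \widehat S^{-1}B^T\widehat H^{-1}&-\widehat S^{-1}\end{bmatrix}. \tag{3}
$$

Collecting the terms that contain $\widehat S^{-1}$, we may write this definition as

$$
M\begin{bmatrix}u\\ v\end{bmatrix}=\begin{bmatrix}\widehat H^{-1}(u-Bz)\\ z\end{bmatrix},\qquad z=\widehat S^{-1}(B^T\widehat H^{-1}u-v), \tag{4}
$$

where $u$ and $v$ may have several columns. Chai and Toh use (4) to implement the preconditioner [4, section 8.1].

The two cases of interest are (a) $\widehat S=B^T\widehat H^{-1}B+\Psi$ and (b) $\widehat H=H$. The result in case (a) is expressed through

$$
G=\widehat H^{-1/2}B\widehat S^{-1}B^T\widehat H^{-1/2},\qquad Y=G+(I-G)\widehat H^{-1/2}H\widehat H^{-1/2}. \tag{5}
$$

## 3 Spectrum of the preconditioned matrix

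### 3.1 Existing proofs

Chai and Toh [4] expand and regroup all four blocks of $P_c^{-1}K$ for general $\widehat H$ and $\widehat S$, and then specialize to the two cases. Their statement says that the eigenvalues of the nonsymmetric matrix $Y$ are real, but their proof does not address this point.

Two standard techniques can also be adapted to the theorem. The first gives $K$ and $P_c$ block LDU factorizations with common triangular factors, as in Southworth et al. [9, (2.6) and (2.8)]. This settles case (b) at once. In case (a), however, the common pivot is $-\Psi$, whereas (3) comes from pivoting on $\widehat H$. One must recover $P_c$, factor it in the opposite order, and convert the outcome into $Y$ by the Sherman–Morrison–Woodbury formula or an equivalent identity.

The second technique is the splitting $P_c^{-1}K=I+P_c^{-1}(K-P_c)$, which is familiar in constraint preconditioning (see [3] for that literature). It too begins by recovering $P_c$ from (3). One then forms the difference, multiplies, and rearranges the result into $Y$. Realness takes a further argument, such as a proof that $I-G$ is positive semidefinite.

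There is also the null-space approach of [8] and [6], described by di Serafino and Orban [5, section 2]. For a nonzero $(2,2)$ block, it introduces auxiliary variables and a basis of an enlarged null space.

The proof below never forms $P_c$. Its two substitutions amount to the check that would verify a formula for $P_c$, and the spectrum is read directly from them. For case (b) alone, the factorization argument is about as short. The saving is in case (a).

### 3.2 Proof by substitution

**Theorem 1** (Chai and Toh [4]) *Let $H,\Psi,\widehat H,\widehat S$ be symmetric positive definite, and let $B$ be arbitrary.*

*(a) If $\widehat S=B^T\widehat H^{-1}B+\Psi$, then the spectrum of $P_c^{-1}K$ consists of $n_1$ copies of $1$ together with the $m$ eigenvalues of $Y$, all of which are real.*

*(b) If $\widehat H=H$, then the spectrum of $P_c^{-1}K$ consists of $m$ copies of $1$ together with the $n_1$ eigenvalues of $\widehat S^{-1}S$.*

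**Proof.** (a) Put $[u;v]=[B;-\Psi]$ in (4). Then $z=I$, so the second block column of $MK$ is $[0;I]$. Hence $MK$ is block triangular, with diagonal blocks $I_{n_1}$ and

$$
T=M_{11}H+M_{12}B^T=\widehat H^{-1/2}\,Y\,\widehat H^{1/2}.
$$

The last equality holds because $M_{11}=\widehat H^{-1/2}(I-G)\widehat H^{-1/2}$ and $M_{12}B^T=\widehat H^{-1/2}G\widehat H^{1/2}$, by the definition of $G$. The zero block of $MK$ says that $M_{12}=M_{11}B\Psi^{-1}$. Therefore $T=M_{11}\mathcal S$, which is similar to the symmetric matrix $\mathcal S^{1/2}M_{11}\mathcal S^{1/2}$ and so has real eigenvalues.

(b) Put $[u;v]=[H;B^T]$ in (4). Then $z=0$, so the first block column of $MK$ is $[I;0]$. The other diagonal block is the value of $z$ for $[u;v]=[B;-\Psi]$, namely $\widehat S^{-1}S$. ∎

**Remark 3.1** *The same mechanism is at work in both parts. If $M$ inverts one block column of $K$ and the diagonal block in that column is nonsingular, then the remaining diagonal block of $MK$ is a diagonal block of $M$ times a Schur complement of $K$. It equals $M_{11}\mathcal S$ in (a) and $M_{22}(-S)$ in (b). No assumption on the rank or shape of $B$ is involved.*

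## 4 Eigenvalue distribution

The identity $T=M_{11}\mathcal S$ also shortens the analysis that follows the theorem in [4]. It first recovers the description of case (a) that the factorization argument of [9] would give.

**Corollary 4.1** *Under the assumptions of Theorem 1(a), $Y$ is similar to $\widehat{\mathcal S}^{-1}\mathcal S$, where $\widehat{\mathcal S}=\widehat H+B\Psi^{-1}B^T$. In particular, its eigenvalues are positive.*

**Proof.** We have shown that $\widehat H^{-1/2}Y\widehat H^{1/2}=M_{11}\mathcal S$, and $M$ does not depend on $H$. Replacing $H$ by $\widehat H$ turns $Y$ into $I$ and $\mathcal S$ into $\widehat{\mathcal S}$. Thus $M_{11}=\widehat{\mathcal S}^{-1}$, and both $\widehat{\mathcal S}$ and $\mathcal S$ are positive definite. ∎

We now let the barrier parameter $\mu$ tend to zero, with the dimensions fixed and all other matrices allowed to depend on $\mu$. Let the columns of $U_2$ be an orthonormal basis of $\mathcal N(B^T)$. We use Weyl's inequality [7, section 4.3]: the ordered eigenvalues of two symmetric matrices differ by at most the 2-norm of their difference.

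**Proposition 4.1** *In the setting of Theorem 1(a), suppose that*

1. *$H=BB^T+\mu\tilde W$, with $\|B\|=O(1)$, $\|\tilde W\|=O(1)$ and $\|\Psi\|=O(\mu)$;*
2. *$B$ has constant rank $r$, and its positive singular values are at least a constant $\sigma>0$;*
3. *$\widehat H=\tau\Lambda$, with $\mu\le\tau\le1$, $\|\Lambda\|=O(1)$ and $\|\Lambda^{-1}\|=O(1)$.*

*Let $W_{22}=U_2^T\tilde WU_2$. Then, up to errors of size $O(\mu)$, the spectrum of $Y$ consists of $r$ copies of $1$ and the $m-r$ eigenvalues of*

$$
\frac{\mu}{\tau}\,(U_2^T\Lambda U_2)^{-1}W_{22}. \tag{6}
$$

**Proof.** Put $V_2=U_2(U_2^T\widehat HU_2)^{-1/2}$, so that $\|V_2\|=O(\tau^{-1/2})$. Since $B^TV_2=0$, we have $\widehat{\mathcal S}V_2=\widehat HV_2$ and $\mathcal SV_2=\mu\tilde WV_2$. In particular $V_2^T\widehat{\mathcal S}V_2=I$. Extend $V_2$ to a square matrix $V=[V_1,\ V_2]$ with $V^T\widehat{\mathcal S}V=I$. By Corollary 4.1, $Y$ is similar to $V^T\mathcal SV$.

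Let $x=V_1w$, and let $p$ be the orthogonal projection of $x$ onto $\mathcal R(B)$. From $V_1^T\widehat{\mathcal S}V_2=0$ we get $x^T\Lambda U_2=0$, and hence $x^T\Lambda x=x^T\Lambda p$. This gives $\|x\|\le\kappa\|p\|$, where $\kappa=\|\Lambda\|\|\Lambda^{-1}\|$. Therefore

$$
\|w\|^2=x^T\widehat{\mathcal S}x\ \ge\ \frac{\|B^Tp\|^2}{\|\Psi\|}\ \ge\ \frac{\sigma^2\|x\|^2}{\kappa^2\|\Psi\|},
$$

so $\|V_1\|=O(\mu^{1/2})$. It follows that

$$
V_1^T\mathcal SV_1=I+V_1^T(H-\widehat H)V_1=I+O(\mu),\qquad
V_1^T\mathcal SV_2=\mu V_1^T\tilde WV_2=O(\mu^{3/2}\tau^{-1/2})=O(\mu).
$$

The remaining diagonal block is $V_2^T\mathcal SV_2=\mu V_2^T\tilde WV_2$, which is similar to (6). Weyl's inequality completes the proof. ∎

**Remark 4.1** *Proposition 4.1 treats together the three choices of $\widehat H$ in Propositions 6.1 and 6.2 and Corollary 6.1 of [4]. For $\widehat H=\mu I$, the last $m-r$ eigenvalues lie within $O(\mu)$ of those of $W_{22}$. If the diagonal entries of $H$ are bounded away from zero, these eigenvalues are $O(\mu)$ for $\widehat H=\mathrm{diag}(H)$ and $O(1)$ for $\widehat H=\mu\,\mathrm{diag}(H)$. Our count $r$ agrees with the count $n_1$ in [4] when $B$ has full column rank.*

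**Remark 4.2** *For $\widehat H=\mu I$, Proposition 6.1 of [4] states the smaller error $O(\mu^2)$ for the eigenvalues associated with $W_{22}$. This can fail when $W_{22}$ has the eigenvalue $1$. Take $B=[1;0]$ and $\Psi=\mu$, and let $\tilde W$ be the $2\times2$ matrix of ones. Then $W_{22}=1$ and*

$$
\widehat{\mathcal S}^{-1}\mathcal S-I=\begin{bmatrix}\epsilon&\epsilon\mu\\ 1&0\end{bmatrix},\qquad \epsilon=\frac{\mu}{1+\mu^2}.
$$

*The eigenvalues of $Y$ are thus $1+\tfrac12(1\pm\sqrt5)\mu+O(\mu^3)$, and neither is $1+O(\mu^2)$. Theorem 1 is not affected.*

## 5 Conclusions

For positive definite $H$, $\Psi$, $\widehat H$ and $\widehat S$, each part of the Chai–Toh theorem follows from applying the preconditioner to one block column of $K$. In part (a), the zero block produced in this way also writes the remaining diagonal block as a symmetric matrix times a positive definite one, which proves that the eigenvalues are real. Under the uniform bounds of Proposition 4.1, the same identity gives the eigenvalue distribution for small barrier parameters.

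## References

[1] O. Axelsson and M. Neytcheva, *Preconditioning methods for linear systems arising in constrained optimization problems*, Numerical Linear Algebra with Applications, 10, 3-31, 2003.

[2] Z.-Z. Bai, M.K. Ng and Z.-Q. Wang, *Constraint preconditioners for symmetric indefinite matrices*, SIAM Journal on Matrix Analysis and Applications, 31, 410-433, 2009.

[3] M. Benzi, G.H. Golub and J. Liesen, *Numerical solution of saddle point problems*, Acta Numerica, 14, 1-137, 2005.

[4] J.-S. Chai and K.-C. Toh, *Preconditioning and iterative solution of symmetric indefinite linear systems arising from interior point methods for linear programming*, Computational Optimization and Applications, 36, 221-247, 2007.

[5] D. di Serafino and D. Orban, *Constraint-preconditioned Krylov solvers for regularized saddle-point systems*, arXiv:1910.02552.

[6] H.S. Dollar, N.I.M. Gould, W.H.A. Schilders and A.J. Wathen, *Implicit-factorization preconditioning and iterative solvers for regularized saddle-point systems*, SIAM Journal on Matrix Analysis and Applications, 28, 170-189, 2006.

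[7] R.A. Horn and C.R. Johnson, *Matrix Analysis*, second edition, Cambridge University Press, 2013.

[8] C. Keller, N.I.M. Gould and A.J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM Journal on Matrix Analysis and Applications, 21, 1300-1317, 2000.

[9] B.S. Southworth, A.A. Sivas and S. Rhebergen, *On fixed-point, Krylov, and $2\times2$ block preconditioners for nonsymmetric problems*, arXiv:1911.02664.

[10] K.C. Toh, K.K. Phoon and S.H. Chan, *Block preconditioners for symmetric indefinite linear systems*, International Journal for Numerical Methods in Engineering, 60, 1361-1381, 2004.
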